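\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Ledger Taxes: The Optimal Price of Anarchy of Continuous Regulation under Non-Convex Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pigou's marginal cost tax makes every equilibrium efficient when the externality is convex. Without convexity, Babaioff, Mundel and Nisan showed that uniform taxes computed from the load have an unbounded price of anarchy when demand is unknown. We determine how much of this loss a continuous regulator must accept. For a continuum of agents, any number of public goods, and any continuous non-decreasing externality $L$, the optimal price of anarchy is exactly $1+J(L)$, where $J(L)$ is a normalized Jensen gap of $L$. The lower bound is topological, and holds even for a continuous regulator that knows the demand and dictates every choice. (With several goods, it uses agents whose options consume fractional amounts.) The bound is approached arbitrarily closely by a tax that knows nothing about demand. This tax gives random discounts of small mean, and depends only on the loads and on one accounting total. Its guarantee covers every equilibrium and the long run of best-reply dynamics. In the worst case the optimal ratio is $2$ for one good and $m+1$ for a network with $m$ links. It is finite exactly when $L$ is within a constant factor of a quasi-convex function.
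\end{abstract}

\section{Introduction}

This paper asks how well a planner who does not know the demand for a shared resource can regulate its use, when the harm caused by that use is not convex. Non-convex harm arises in the standard applications of corrective taxes:

\begin{itemize}
\item Roads. Delay may be flat in light traffic, climb steeply near capacity, and level off once the road is jammed.
\item Emissions. Damage may rise sharply at a tipping point and slowly beyond it, and two pollutants may be much more harmful together than apart.
\end{itemize}

In such cases the marginal cost tax of Pigou \cite{Pigou} cannot tell a local optimum from a global one. Babaioff, Mundel and Nisan \cite{BMN} asked whether another tax can keep \emph{all} equilibria close to optimal, and proved that no uniform tax computed from the load can. We show that one more number, which the tax authority can read from its own books, changes the answer. With that number a tax does as well in the worst case as any continuous regulator, however well informed.

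\subsection{Public-Good Congestion Games}

In the model of \cite{BMN} there is a unit mass of agents. Agent $i$ either uses a public good or bears a private cost $\alpha(i)$. If a mass $x$ uses the good, society suffers an externality $l(x)$. The social cost is $l(x)$ plus the total private cost. The planner knows $l$ but not $\alpha$, and charges each user $t(x)$. Let $\LL_H$ be the family of externalities whose derivative varies by a factor of at most $H$. The best price of anarchy that such taxes guarantee on $\LL_H$ is $\sqrt H$ \cite{BMN}, which is unbounded as $H$ grows.

The difficulty is that the load does not reveal how much the non-users are losing. A small load may mean that few people want the good, or that very many have just been priced out of it. Random discounts separate these cases. Fix an integer $n\ge1$, post a list price, and give each agent a discount of a fraction $u^n$, where $u$ is uniform in $[0,1]$. The mean discount is $1/(n+1)$. Let $R$ be the revenue and $D$ the total value of the discounts that are used. Then, whatever the demand, the \emph{balance}
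\[
b=nD-R
\]
is exactly the total private cost (Lemma \ref{lem:ledger}).

We work with $m$ public goods, agents who choose among arbitrary finite lists of usage vectors, and an arbitrary continuous non-decreasing externality $L:[0,1]^m\to\RR_{\ge0}$. The results use three notions, made precise in Section \ref{sec:model}.

\medskip
\noindent\textbf{Definitions}
\begin{itemize}
\item A \emph{ledger tax} gives discounts as above, and sets the list prices as a function $T(x,b)$ of the load vector and the balance. It may depend on $L$ but not on the population.
\item A \emph{continuous regulator} has an internal state and may know the whole population. It may produce an outcome by any means, including quotas and direct orders. Apart from a compactness condition, we require only that the load and the state update depend continuously on the state and the population, and we require this only for populations without mass ties and with positive optimal cost. Ledger taxes are a special case.
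\item The \emph{normalized Jensen gap} of $L$ is
\[
J(L)=\sup_Y\ \frac{L(\E Y)-\E L(Y)}{\max L(Y)},
\]
where $Y$ ranges over finitely supported random vectors in $[0,1]^m$, and the maximum is over the support of $Y$.
\end{itemize}

\noindent\textbf{Theorem (``Upper Bound'')}: If $J(L)$ is finite, then for every $\epsilon>0$ there is a ledger tax with the following properties for every population. An equilibrium exists, and every equilibrium costs at most $1+J(L)+\epsilon$ times the optimum. The same bound holds in the long run along every best-reply trajectory.

\medskip
\noindent\textbf{Theorem (``Lower Bound'')}: For every $L$, every continuous regulator has price of anarchy at least $1+J(L)$. For one good this holds on the populations of \cite{BMN}. For several goods the proof uses options that consume fractional amounts.
\medskip

Thus the optimal price of anarchy is $1+J(L)$ for each individual externality. Among continuous regulators, ignorance of the demand costs nothing in the worst case. One number beyond the loads is as good as full information, however many goods there are. Pigou's theorem corresponds to $J(L)=0$, which holds exactly for convex $L$. The boundary between bounded and unbounded losses is approximate \emph{quasi}-convexity (Theorem \ref{thm:qc}).

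The upper bound is consistent with \cite{BMN} because it uses a richer instrument. As in that paper, agents are infinitesimal and share a common value for money. The lower bound needs continuity, since a planner who knows the demand and may jump between optima loses nothing. Such jumps are fragile, however. Any measurable tax computed from finitely many bounded aggregate statistics becomes a continuous regulator once each agent's price is based on an independently perturbed reading of those statistics. The noise only needs to have a density, and may be arbitrarily small (Lemma \ref{lem:examples}).

\subsection{Ride Sharing, Networks and Trains}

The second part of the paper evaluates the formula in transportation models. Table \ref{tab} lists the results. In a network, the toll on a link needs to depend only on its own load and on one number shared by all links.

\begin{table}[ht]
\centering
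\caption{Optimal price of anarchy for the worst externality in each family. Each entry in the last column is approached by a tax that does not know the demand, and no continuous regulator beats it.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Family & Uniform load-based taxes \cite{BMN} & This paper\\
\midrule
One good, $l\in\LL_H$ & $\sqrt H$ & $2\sqrt H/(\sqrt H+1)$\\
One good, $\gamma$-approximately increasing $l'$ & at most $\gamma$ & $2\sqrt\gamma/(\sqrt\gamma+1)$\\
One good or ride sharing, any $l$ & unbounded & $2$\\
Train model, any $l$ & unbounded & $2$\\
Network with $m$ links, any link costs & unbounded & $m+1$\\
\bottomrule
\end{tabular}
\end{table}

For a single road there is also a rule in closed form. Normalize $l(0)=0$, and set the list price so that
\[
\text{mean price quoted}\;=\;\text{mean price paid by users}\;+\;\frac1n\cdot\frac{l(x)}{x}.
\]
This rule has price of anarchy at most $2+1/n$ for every continuous non-decreasing $l$ (Theorem \ref{thm:rule}). It uses only the current load, revenue and damage, so the planner need not even know the shape of $l$. If agents can split their trips between the two modes, the discounts can be replaced by one deterministic tariff offered to everybody.

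\medskip
Section \ref{sec:related} discusses earlier work. Section \ref{sec:model} sets up the model, and Section \ref{sec:bounds} proves the two bounds. Section \ref{sec:apps} treats single roads, ride sharing and networks. Section \ref{sec:train} treats the train model, in which only the users suffer the externality.

\subsection{Related Work}
\label{sec:related}

The price of anarchy is due to Koutsoupias and Papadimitriou \cite{KP}. Our question, the one-good model, and its ride sharing and train variants come from \cite{BMN}, which has the best previous worst-case bounds that we know of for these models.

The trouble that non-convexity causes for corrective taxes was recognized by Baumol and Bradford \cite{BB} and Starrett \cite{Starrett}. Calsamiglia \cite{Calsamiglia} showed that exact efficiency under increasing returns cannot be reached with a finite-dimensional message space, subject to regularity conditions. Known remedies ask agents to report their costs \cite{DHM}, rely on the very long run of noisy play \cite{Sandholm07}, or use subsidies on and off the equilibrium path of a dynamic economy \cite{Sturm}. Under convexity assumptions, Sandholm \cite{Sandholm05} showed that marginal cost prices lead adjustment dynamics to the optimum without knowledge of demand. Theorem \ref{thm:dyn} is an approximate counterpart without convexity. In congestion games, demand-independent tolls are studied in \cite{CKS}, and taxes with optimal worst-case guarantees for atomic players in \cite{PCFM,PG}.

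Several of our tools have precedents. Random perturbations are used to estimate the integral in the envelope formula by Archer et al.\ \cite{APTT} and by Babaioff, Kleinberg and Slivkins \cite{BKS}. Bian et al.\ \cite{BBGQ} recover consumer surplus from reweighted purchases at random prices. The first part of Lemma \ref{lem:ledger} is an identity of this kind, with the distribution chosen so that the weights become ordinary accounting totals. Discarding solutions that cost more than a guess of the optimum, and only then convexifying, is the pruning idea of Lenstra, Shmoys and Tardos \cite{LST}. Here the guess is determined by the equilibrium itself. The Jensen gap without normalization is the measure of non-convexity of Aubin and Ekeland \cite{AE}. The closed-form rule balances two costs, as in rent-or-buy algorithms \cite{KMRS}.

Topological obstructions to choosing near-optimal solutions continuously are known in approximation theory \cite{KKV} and for kinetic algorithms \cite{MSVW}. The adversary in our lower bound behaves like the price player of Arrow and Debreu \cite{AD}, except that it adjusts preferences.

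\section{The Model}
\label{sec:model}

Vectors are compared coordinate by coordinate. We write $v^+$ for the positive part of $v$, $\|v\|$ for its Euclidean norm, and $\one$ for the all-ones vector.

\begin{definition}[Externality Function $L$]
An \emph{externality function} is a continuous non-decreasing function $L:[0,1]^m\to\RR_{\ge0}$. To exclude the trivial case we assume $L(\one)>0$.
\end{definition}

\begin{definition}[Population]
A \emph{population} consists of finitely many \emph{options} $a_1,\dots,a_k\in[0,1]^m$ and measurable \emph{private costs} $c_j:[0,1]\to[0,\infty]$. An agent $i\in[0,1]$ who chooses option $j$ uses the amounts $a_j$ of the goods and bears the cost $c_j(i)$. An infinite cost marks an unavailable option. Each $c_j$ is integrable on the set where it is finite, and $\min_jc_j(i)=0$ for every $i$.
\end{definition}

The last condition is a normalization, since adding an unavoidable cost can only lower the price of anarchy. The model of \cite{BMN} has $m=1$ and two options: usage $1$ at cost $0$, and usage $0$ at cost $\alpha(i)$, with $\alpha$ finite and non-increasing. We call such populations \emph{binary}. In a network, the options are incidence vectors of paths, and possibly the zero vector for not driving.

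\begin{definition}[Social Cost $SC$]
Each agent holds a ticket $u$. Formally, agents are pairs $(i,u)$ distributed uniformly on $[0,1]^2$. An \emph{assignment} gives each agent, measurably, a distribution over her available options. Let $a$ and $c$ denote the usage and the private cost of a random agent. The assignment has \emph{load} $x=\E a$, \emph{private cost} $C=\E c$, and \emph{social cost}
\[
SC=L(x)+C .
\]
The minimum social cost over all assignments is $\OPT$.
\end{definition}

Taxes are transfers and do not enter $SC$. The assignments form a convex weak$^*$ compact set of bounded functions, on which $x$ and $C$ are continuous and linear, so the minimum is attained. The externality is borne by everyone and does not affect individual choices. Section \ref{sec:train} treats externalities borne by the users.

\begin{definition}[Balance $b$]
Fix an integer $n\ge1$ and let $\theta=\E[1-u^n]=\frac{n}{n+1}$. A \emph{response} to the list prices $p\in\RR^m_{\ge0}$ is an assignment in which almost every agent $(i,u)$ uses only options that minimize
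\[
c_j(i)+(1-u^n)\,p\cdot a_j .
\]
Its \emph{revenue} is $R=\E[(1-u^n)\,p\cdot a]$, its \emph{total discount} is $D=\E[u^n\,p\cdot a]$, and its \emph{balance} is $b=nD-R$.
\end{definition}

The balance reveals the private cost of the current assignment, and it bounds the private cost of every other one.

\begin{lemma}[Ledger Lemma]
\label{lem:ledger}
Consider a response to $p$ with load $x$, private cost $C$ and balance $b$. Then:
\begin{enumerate}
\item[(i)] $b=C$. In particular, $b\ge0$.
\item[(ii)] Every assignment with load $y$ has private cost at least $\theta\,\big(b+p\cdot(x-y)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and let $V(t)=\min_j\{c_j(i)+t\,p\cdot a_j\}$ for $t\in[0,1]$. This function is concave and piecewise linear, with $V(0)=0$. At all but finitely many $t$, every minimizing option has $p\cdot a_j=V'(t)$. The function $u\mapsto uV(1-u^n)$ is Lipschitz and vanishes at $u=0$ and $u=1$. Its derivative therefore integrates to zero, that is,
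\[
\int_0^1V(1-u^n)\,du=n\int_0^1u^nV'(1-u^n)\,du .
\]
Integrating over $i$ gives $C+R=nD$, which is (i).

For (ii), concavity gives, for every option $j$,
\[
c_j(i)+\theta\,p\cdot a_j\ \ge\ V(\theta)\ \ge\ \int_0^1V(1-u^n)\,du .
\]
Averaging this over an assignment with load $y$ and private cost $C'$ yields $C'+\theta\,p\cdot y\ge C+R=nD$. Finally $p\cdot x=R+D$, so $\theta(b+p\cdot x)=\theta(n+1)D=nD$.
\end{proof}

\begin{definition}[Ledger Tax $T$]
A \emph{ledger tax} for $L$ consists of an integer $n\ge 1$ and a function $T:[0,1]^m\times\RR_{\ge0}\to\RR^m_{\ge0}$ that is continuous where $L(x)+b>0$ and is zero where $L(x)+b=0$. An \emph{equilibrium} is a price vector $p$ together with a response to $p$ whose load and balance satisfy $p=T(x,b)$.
\end{definition}

\begin{lemma}
\label{lem:exist}
Every ledger tax has an equilibrium for every population.
\end{lemma}

\begin{proof}
If $\OPT=0$, an optimal assignment has $L(x)=C=0$, and it is an equilibrium with $p=0$. Suppose $\OPT>0$. Let $W$ be the set of triples $(x,C,v)=(\E a,\E c,\E[(1-u^n)a])$ of all assignments. This set is convex and compact. An assignment is a response to $p$ exactly when its triple minimizes $C+p\cdot v$ over $W$. Since $L(x)+C\ge\OPT$ on $W$, the prices $T(x,C)$ are continuous on $W$. Hence the correspondence
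\[
(x,C,v)\ \mapsto\ \operatorname*{arg\,min}_{(x',C',v')\in W}\ \big\{C'+T(x,C)\cdot v'\big\}
\]
has a closed graph and non-empty convex values. Kakutani's theorem gives a fixed point. It is the triple of a response to $T(x,C)$, and $C=b$ by Lemma \ref{lem:ledger}.
\end{proof}

We next define the class of regulators to which the lower bound applies. Call a population \emph{regular} if all its costs are finite, $\OPT>0$, and for $j\ne j'$ the difference $c_j-c_{j'}$ takes each value on a set of measure zero. For a fixed list of options, let $\mathcal C$ be the set of regular populations, with distance $\sum_j\int|c_j-c'_j|$.

\begin{definition}[Continuous Regulator]
For each list of options, a \emph{regulator} has a non-empty closed convex set $\Sigma$ of states in a Banach space. To every state $s$ and population $c\in\mathcal C$ it associates an assignment, with load $X(s,c)$, and a next state $\sigma(s,c)\in\Sigma$. That assignment is an \emph{equilibrium} if $\sigma(s,c)=s$. The regulator is \emph{continuous} if $X$ and $\sigma$ are continuous, and $\sigma(\Sigma\times\mathcal K)$ is relatively compact for every compact $\mathcal K\subseteq\mathcal C$.
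\end{definition}

There are no incentive constraints and no limits on information. For example, a regulator with a single state is a dictator who sees the population and picks the load as a continuous function of it.

Another example is a \emph{noisy tax}. Its state is a vector $s\in\RR^d$ of statistics. Each agent has her own reading $s'=s+\xi$, where $\xi$ is independent of $(i,u)$ and has a density. She faces the prices $P(s',u)\in\RR^m$, picks a best option $j$, and contributes $\psi_j(s',u)\in\RR^d$ to the statistics. The next state is the mean contribution. Here $P$ is any Borel function and the $\psi_j$ are any bounded Borel functions. The following lemma is proved in Appendix \ref{app:cont}.

\begin{lemma}
\label{lem:examples}
Ledger taxes, uniform taxes $t(x)$ with $t$ continuous, and noisy taxes are continuous regulators.
\end{lemma}

\begin{definition}[Price of Anarchy]
The \emph{price of anarchy} of a tax or a regulator is the least $\rho\ge1$ such that $SC\le\rho\cdot\OPT$ in every equilibrium. It is infinite if there is no such $\rho$. For ledger taxes the inequality is required for all populations, and for regulators only for regular ones. We write $LPoA(L)$ for the infimum over ledger taxes and $CPoA(L)$ for the infimum over continuous regulators.
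\end{definition}

\begin{definition}[Normalized Jensen Gap $J$]
$J(L)$ is the least $\beta\ge0$ such that
\begin{equation}
\label{eq:J}
L(\E Y)\le\E L(Y)+\beta\max L(Y)
\end{equation}
for every finitely supported random vector $Y$ in $[0,1]^m$. It is infinite if there is no such $\beta$.
\end{definition}

\section{Bounds on the Price of Anarchy}
\label{sec:bounds}

We begin with the upper bound. Suppose the planner knew a number $z$ slightly above $\OPT$. Loads with $L(y)>z$ could then be ignored. The planner could convexify $L$ over the remaining loads, which loses at most $J(L)z$, and charge the marginal cost of the convex function so obtained. The balance will supply a value of $z$ that works. First we construct a smooth family of these convex functions.

\begin{definition}[$\beta$-Surrogate]
A \emph{$\beta$-surrogate} for $L$ is a continuously differentiable function $\Phi:\RR^m\times(0,\infty)\to\RR$ such that $\Phi(x,z)$ is convex and non-decreasing in $x$, is non-increasing in $z$, and satisfies, for all $x,y\in[0,1]^m$,
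\begin{align}
\Phi(y,z)&\le L(y)\qquad\text{whenever }L(y)\le z, \label{eq:below}\\
\Phi(x,z)&\ge L(x)-\beta z. \label{eq:above}
\end{align}
\end{definition}

\begin{lemma}
\label{lem:surrogate}
$L$ has a $\beta$-surrogate for every finite $\beta>J(L)$.
\end{lemma}

\begin{proof}
Write $J=J(L)$ and choose $\epsilon>0$ with $(J+\epsilon)(1+\epsilon)^2\le\beta$. For $r\in\mathbb Z$ let $z_r=(1+\epsilon)^r$ and
\[
E_r=\operatorname{conv}\big\{(y,L(y)):\ y\in[0,1]^m,\ \ L(y)\le z_r\text{ or }y=0\big\}.
\]
These sets are non-empty, compact and convex, and they grow with $r$. Every $(v,s)\in E_r$ satisfies
\begin{equation}
\label{eq:hull}
L(v)\le s+Jz_r .
\end{equation}
Indeed, if $L(0)\le z_r$ this follows from (\ref{eq:J}), and otherwise $E_r$ is the single point $(0,L(0))$.

Let $K_r$ be the least number $K\ge1$ such that
\begin{equation}
\label{eq:K}
L(x)\le L(v)+\epsilon z_r+K\|(x-v)^+\|^2\qquad\text{for all }x,v\in[0,1]^m .
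\end{equation}
Such a number exists. By monotonicity and uniform continuity, there is $\delta>0$ such that $L(x)\le L(v)+\epsilon z_r$ whenever $\|(x-v)^+\|\le\delta$, and $K\ge L(\one)/\delta^2$ handles all other pairs. Clearly $K_r$ is non-increasing in $r$. Define, for $x\in\RR^m$,
\[
\Phi_r(x)=\min_{(v,s)\in E_r}\ \big\{s+K_r\|(x-v)^+\|^2\big\}.
\]
This is a partial minimum of a jointly convex function over a convex set, so it is convex. At every point it is touched from above by a differentiable function, obtained by fixing a minimizer $(v,s)$. Being convex, it is therefore differentiable, and hence continuously differentiable. It is non-decreasing in $x$ and non-increasing in $r$. If $L(y)\le z_r$ then $\Phi_r(y)\le L(y)$. By (\ref{eq:hull}) and (\ref{eq:K}), $\Phi_r(x)\ge L(x)-(J+\epsilon)z_r$ on $[0,1]^m$.

It remains to interpolate. For $z=(1-t)z_r+tz_{r+1}$ with $t\in[0,1]$, put $\chi=3t^2-2t^3$ and
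\[
\Phi(x,z)=(1-\chi)\,\Phi_{r+1}(x)+\chi\,\Phi_{r+2}(x).
\]
As $t$ goes from $0$ to $1$, $\chi$ increases from $0$ to $1$, with zero derivative at both ends. So $\Phi$ is continuously differentiable, and it has the required convexity and monotonicity. Inequality (\ref{eq:below}) holds because $z\le z_{r+1}$. Inequality (\ref{eq:above}) holds because $z_{r+2}\le(1+\epsilon)^2z$.
\end{proof}

Fix $n$ and a $\beta$-surrogate $\Phi$, and let $\rho=(1+\beta)(1+1/n)$. When $L(x)+b>0$, define the \emph{level} $Z(x,b)$ as the solution $z>0$ of
\begin{equation}
\label{eq:level}
\Phi(x,z)+\theta b=z .
\end{equation}
The function $z\mapsto\Phi(x,z)+\theta b-z$ has derivative at most $-1$, and by (\ref{eq:above}) it is positive for small $z$. So the solution exists and is unique, and $Z$ is continuously differentiable by the implicit function theorem. By (\ref{eq:above}) we have $L(x)+\theta b\le(1+\beta)Z(x,b)$, and therefore
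\begin{equation}
\label{eq:cost}
L(x)+b\le\rho\,Z(x,b).
\end{equation}
The \emph{surrogate tax} is the ledger tax
\begin{equation}
\label{eq:tax}
T(x,b)=\frac1\theta\,(\nabla_x\Phi)\big(x,Z(x,b)\big),
\end{equation}
with $T=0$ where $L(x)+b=0$. The next lemma says that responses push the level down whenever it exceeds the optimal cost.

\begin{lemma}
\label{lem:descent}
Fix a population. Suppose that $L(x)+b>0$ and $z=Z(x,b)\ge\OPT$, and let $g=\nabla_x\Phi(x,z)$. Then every response to $T(x,b)$, with load $x'$ and balance $b'$, satisfies
\[
g\cdot(x'-x)+\theta(b'-b)\le\OPT-z .
\]
\end{lemma}

\begin{proof}
Let an optimal assignment have load $y$ and private cost $C^*$. Lemma \ref{lem:ledger}(ii), with $p=g/\theta$, gives
\[
\theta b'+g\cdot(x'-y)\le C^* .
\]
Since $L(y)\le\OPT\le z$, convexity and (\ref{eq:below}) give
\[
\Phi(x,z)+g\cdot(y-x)\le\Phi(y,z)\le L(y).
\]
Add the two inequalities and substitute $\Phi(x,z)=z-\theta b$.
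\end{proof}

\begin{theorem}[Upper Bound]
\label{thm:upper}
Under the surrogate tax (\ref{eq:tax}), every population has an equilibrium, and every equilibrium satisfies $SC\le(1+\beta)(1+1/n)\,\OPT$. Consequently $LPoA(L)\le1+J(L)$.
\end{theorem}

\begin{proof}
Existence is Lemma \ref{lem:exist}. In an equilibrium $SC=L(x)+b$, and we may assume that this is positive. If $Z(x,b)>\OPT$, then Lemma \ref{lem:descent} with $(x',b')=(x,b)$ gives $0\le\OPT-Z(x,b)<0$. Hence $Z(x,b)\le\OPT$, and (\ref{eq:cost}) gives the bound. For the last claim, use Lemma \ref{lem:surrogate} and let $\beta\downarrow J(L)$ and $n\to\infty$.
\end{proof}

\begin{remark}
Errors in the prices cause only an additive loss. Suppose that agents face different list prices $p$, drawn independently of $(i,u)$, and that $\E\|p-T(x,b)\|_1\le\delta$, where $x$ and $b$ are the overall load and balance. Apply Lemma \ref{lem:ledger} to each value of $p$ and average. This gives $b=C$ and $\theta b+g\cdot(x-y)\le C^*+\delta$, and the same proof yields $SC\le\rho\,(\OPT+\delta)$.
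\end{remark}

The simulations in \cite{BMN} show best replies getting trapped in a costly equilibrium of the Pigouvian tax. The surrogate tax has no such traps. Suppose that agents revise their choices at rate $1$, independently of $(i,u)$. A revising agent best responds to the current prices, and the planner keeps a moving average of the ledger entries made at revisions. Formally, a \emph{best-reply trajectory} is a locally absolutely continuous path $(x(t),b(t),C(t))$, $t\ge0$, such that for almost every $t$,
\[
\dot x=x'-x,\qquad\dot b=b'-b,\qquad\dot C=C'-C,
\]
where $x'$, $b'$ and $C'$ are the load, balance and private cost of some response to $T(x(t),b(t))$. The initial assignment is arbitrary. The planner does not know its private cost $C(0)$, and starts from any $b(0)>0$.

\begin{theorem}[Best-Reply Dynamics]
\label{thm:dyn}
Under the surrogate tax, for every population and every best-reply trajectory,
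\[
\limsup_{t\to\infty}\ \big(L(x(t))+C(t)\big)\le(1+\beta)(1+1/n)\,\OPT .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ledger}, $b'=C'\ge0$. Hence $C(t)-b(t)=e^{-t}(C(0)-b(0))\to0$ and $b(t)\ge e^{-t}b(0)>0$. So $z(t)=Z(x(t),b(t))$ is well defined and locally absolutely continuous. By (\ref{eq:cost}) it suffices to show that $\limsup z(t)\le\OPT$.

Differentiate (\ref{eq:level}) and apply Lemma \ref{lem:descent}. For almost every $t$ with $z(t)\ge\OPT$,
\[
\big(1-\partial_z\Phi(x,z)\big)\,\dot z=g\cdot(x'-x)+\theta(b'-b)\le\OPT-z .
\]
The factor $1-\partial_z\Phi$ is at least $1$, so $z$ does not increase while it is above $\OPT$. Fix $\delta>0$. If $z(t)>\OPT+\delta$ for all $t$, then $(x,z)$ stays in the compact set $[0,1]^m\times[\OPT+\delta,z(0)]$. On this set $1-\partial_z\Phi$ is bounded by some $N$. Then $\dot z\le-\delta/N$ almost everywhere, which is impossible. So $z(t)\le\OPT+\delta$ at some time, and hence at all later times.
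\end{proof}

We turn to the lower bound. Given a violation of Jensen's inequality at a load $\bar x$, we build a family of populations that all have a cheap optimum, and for all of which $\bar x$ is expensive. A fixed point argument shows that a continuous regulator cannot avoid the expense on the whole family.

\begin{theorem}[Lower Bound]
\label{thm:lower}
Every continuous regulator has price of anarchy at least $1+J(L)$. If $m=1$, this holds even when only binary populations are allowed.
\end{theorem}

\begin{proof}
Suppose the regulator has a finite price of anarchy $\rho$. Fix a finitely supported $Y$, and write
\[
\bar x=\E Y,\qquad M=\max L(Y),\qquad G=L(\bar x)-\E L(Y).
\]
We must show that $G\le(\rho-1)M$. Fix $\eta>0$. Since $L$ is continuous, non-negative and non-decreasing, there is $K>0$ such that
\begin{equation}
\label{eq:penalty}
L(y)+K\|(\bar x-y)^+\|_1\ge L(\bar x)-\eta\qquad\text{for all }y\in[0,1]^m .
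\end{equation}
For $w\in[0,K]^m$ define the convex non-increasing function
\[
\phi_w(y)=\big(M-\E L(Y)+w\cdot(\bar x-y)\big)^+ .
\]

\paragraph{The populations.}
We construct regular populations $c^w$ on a common list of options, depending continuously on $w$, and numbers $\mu_w\ge0$, with two properties:
\begin{enumerate}
\item[(P1)] Every assignment with load $y$ has private cost at least $\phi_w(y)-\mu_w$.
\item[(P2)] For each $y$ in the support of $Y$, some assignment with load $y$ has private cost at most $\phi_w(y)-\mu_w+\eta$.
\end{enumerate}

For general $m$, let $a_1=\one$ and let $a_2,\dots,a_k$ be the points of the support of $Y$ other than $\one$. Give agent $i$ the raw cost $\phi_w(a_j)+\eta ij/k$ for option $j$. Obtain $c^w$ by subtracting each agent's smallest raw cost, and let $\mu_w$ be the mean amount subtracted. Property (P1) follows from the convexity of $\phi_w$. For (P2), assign everyone to the option $y$. The costs are continuous in $w$, uniformly in $i$, and their differences are strictly monotone in $i$. For $i>0$ the only option of zero cost is $\one$. Since $L(\one)>0$, no assignment has zero social cost. So the populations are regular.

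For $m=1$ we may instead take the binary populations
\[
\alpha^w(i)=\eta(1-i)+\begin{cases}w&\text{if }\phi_w(i)>0,\\0&\text{otherwise.}\end{cases}
\]
Each $\alpha^w$ is strictly decreasing and is positive on $[0,1)$, so these populations are regular as well. They depend continuously on $w$ by dominated convergence. The least private cost at load $y$ is
\[
\int_y^1\alpha^w(i)\,di=\phi_w(y)-\phi_w(1)+\eta(1-y)^2/2 .
\]
So (P1) and (P2) hold with $\mu_w=\phi_w(1)$.

\paragraph{Every optimum is cheap.}
The random variable $L(Y)+M-\E L(Y)+w\cdot(\bar x-Y)$ has mean $M$, so it is at most $M$ at some point $y$ of the support. Also $L(y)\le M$. Together these give $L(y)+\phi_w(y)\le M$. By (P2),
\begin{equation}
\label{eq:opt}
\OPT(c^w)\le M+\eta-\mu_w .
\end{equation}

\paragraph{Some equilibrium is expensive.}
Let $\Pi$ be the projection onto $[0,K]^m$, and consider the map
\[
(s,w)\ \mapsto\ \Big(\sigma(s,c^w),\ \Pi\big(w+\bar x-X(s,c^w)\big)\Big).
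\]
It is a continuous map of the closed convex set $\Sigma\times[0,K]^m$ into itself, and its image is relatively compact. By Schauder's theorem it has a fixed point $(s,w)$. The assignment at $(s,c^w)$ is then an equilibrium. Let $X$ be its load. In each coordinate $e$, the fixed point equation forces $w_e=K$ if $X_e<\bar x_e$, and $w_e=0$ if $X_e>\bar x_e$. Hence $w\cdot(\bar x-X)=K\|(\bar x-X)^+\|_1$. By (P1) and (\ref{eq:penalty}), this equilibrium has
\[
SC\ \ge\ L(X)+M-\E L(Y)+K\|(\bar x-X)^+\|_1-\mu_w\ \ge\ M+G-\eta-\mu_w .
\]
Comparing with (\ref{eq:opt}),
\[
G-2\eta\ \le\ SC-\OPT(c^w)\ \le\ (\rho-1)\,\OPT(c^w)\ \le\ (\rho-1)(M+\eta).
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{theorem}[Main Theorem]
\label{thm:main}
For every externality function $L$,
\[
LPoA(L)=CPoA(L)=1+J(L).
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm:lower}, Lemma \ref{lem:examples} and Theorem \ref{thm:upper} give, in turn, the three inequalities in $1+J(L)\le CPoA(L)\le LPoA(L)\le1+J(L)$.
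\end{proof}

By definition, $J(L)=0$ exactly when $L$ is convex. We can also say when $J(L)$ is finite. Recall that a function is \emph{quasi-convex} if its sublevel sets are convex.

\begin{theorem}[Approximately Quasi-Convex Externalities]
\label{thm:qc}
$CPoA(L)$ is finite if and only if $Q\le L\le\gamma Q$ for some quasi-convex function $Q\ge0$ and some finite $\gamma\ge1$. In that case $CPoA(L)\le1+\gamma$.
\end{theorem}

\begin{proof}
Given $Q$ and $\gamma$, we have $L(\E Y)\le\gamma Q(\E Y)\le\gamma\max Q(Y)\le\gamma\max L(Y)$, so $J(L)\le\gamma$. Conversely, suppose that $J(L)$ is finite, and let $Q(x)=\inf\{\max L(Y):\E Y=x\}$. Mixing two random vectors shows that $Q$ is quasi-convex. Taking $Y$ constant gives $Q\le L$, and (\ref{eq:J}) gives $L\le(1+J(L))Q$.
\end{proof}

For example, any continuous non-decreasing damage function of a non-negative weighted sum of emissions is quasi-convex. Its optimal price of anarchy is at most $2$, for any number of pollutants. In contrast, $L(x)=x_1x_2$ has $J(L)=\infty$, as one sees by taking $Y$ uniform on $\{(1,0),(0,1)\}$. For this pair of pollutants, which do harm only together, every continuous regulator has unbounded losses.

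\section{Roads, Ride Sharing and Networks}
\label{sec:apps}

\subsection{A Single Road}

Every non-decreasing function of one variable is quasi-convex, so $J(l)\le1$ when $m=1$. Bounds on the derivative give more. The hypothesis of the next theorem holds on $\LL_H$. It also holds when $l'$ is $H$-approximately increasing in the sense of \cite{BMN}, which means that $f\le l'\le Hf$ for some non-decreasing $f$.

\begin{theorem}[Bounded Derivative Ratio]
\label{thm:H}
Let $H\ge1$. Suppose that $l$ is absolutely continuous and $l'(s)\le Hl'(t)$ whenever $s\le t$. Then
\[
LPoA(l)=CPoA(l)\le\frac{2\sqrt H}{\sqrt H+1},
\]
and equality holds for some $l\in\LL_H$. In particular, the supremum of $CPoA(l)$ over all externality functions of one good is $2$.
\end{theorem}

\begin{proof}
In one dimension it is enough to check (\ref{eq:J}) for $Y$ with two values. Indeed, among the distributions on a given finite set with a given mean, $\E l(Y)$ is minimized by one supported on at most two points, since the linear program has two equality constraints. Passing to that distribution does not increase $\max l(Y)$.

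So let $Y$ equal $y+\Delta$ with probability $\lambda\in(0,1)$ and equal $y$ otherwise, where $\Delta>0$. Let $s_0$ and $s_1$ be the average slopes of $l$ on $[y,\E Y]$ and on $[\E Y,y+\Delta]$. Then $s_0\le Hs_1$, and
\[
l(\E Y)-\E l(Y)=\lambda(1-\lambda)\Delta(s_0-s_1),\qquad\max l(Y)\ge\Delta\big(\lambda s_0+(1-\lambda)s_1\big).
\]
We may assume $s_0>s_1$. By the Cauchy--Schwarz inequality, the ratio of these two quantities is at most
\[
\frac{s_0-s_1}{\frac{s_0}{1-\lambda}+\frac{s_1}{\lambda}}\le\frac{s_0-s_1}{(\sqrt{s_0}+\sqrt{s_1})^2}=\frac{\sqrt{s_0}-\sqrt{s_1}}{\sqrt{s_0}+\sqrt{s_1}}\le\frac{\sqrt H-1}{\sqrt H+1}.
\]
Equality holds throughout when $y=0$, $\Delta=1$, $\lambda=1/(1+\sqrt H)$, $l(0)=0$, and $l$ has slope $H$ up to $\lambda$ and slope $1$ afterwards. Now apply Theorem \ref{thm:main}.
\end{proof}

The constant $2$ can be approached without computing a surrogate. Given a function $h$, the \emph{revenue rule} for $h$ uses the same discounts as before, and sets the list price from the load and the revenue by
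\begin{equation}
\label{eq:rule}
p=\frac{R+h(x)/n}{\theta x}\quad\text{if }x>0,\qquad\qquad p=1\quad\text{if }x=0 .
\end{equation}
An equilibrium is a price together with a response to it that satisfies (\ref{eq:rule}). Since $b=npx-(n+1)R$, for $x>0$ the rule is equivalent to
\begin{equation}
\label{eq:balanced}
\theta b=h(x).
\end{equation}
If $h(0)=0$, then (\ref{eq:balanced}) also holds at $x=0$, because there $R=D=0$.

\begin{theorem}[Revenue Rule]
\label{thm:rule}
Let $m=1$ and $h(x)=l(x)-l(0)$. Under the revenue rule, every binary population has an equilibrium, and every equilibrium satisfies $SC\le(2+1/n)\,\OPT$.
\end{theorem}

\begin{proof}
Existence is shown in Appendix \ref{app:exist}. Consider an equilibrium with load $x$. An assignment with load $y\ge x$ has social cost at least $l(x)$. By Lemma \ref{lem:ledger}(ii) and (\ref{eq:balanced}), an assignment with load $y<x$ has social cost at least $l(0)+\theta b=l(x)$. Hence $\OPT\ge l(x)$, while $SC=l(x)+h(x)/\theta\le(2+1/n)\,l(x)$.
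\end{proof}

\begin{remark}
Suppose that an agent of a binary population can drive on any fraction $f$ of her trips, at private cost $(1-f)\alpha(i)$. Then no lottery is needed. Offer everyone the tariff $p\int_0^f\big(1-(1-s)^n\big)\,ds$. Its marginal price increases with $s$, so the agent buys the trips $s$ for which $p(1-(1-s)^n)<\alpha(i)$. Substituting $u=1-s$ shows that the load, revenue and private cost are the same as under the lottery, and the planner can compute $D=px-R$. All our guarantees for binary populations therefore hold for this deterministic tariff. For $n=1$ it is the quadratic tax $pf^2/2$, and the rule $p=2(R+h(x))/x$ has price of anarchy at most $3$.
\end{remark}

\subsection{Ride Sharing Games}

In a ride sharing game of \cite{BMN}, a passenger in a shared car adds a load $\kappa\in[0,1)$ to the road and pays a fraction $\tau\in[0,1)$ of the toll of a private car. If a mass $x$ drives alone, the externality is $L(x)=l(\kappa+(1-\kappa)x)$. Quote to agent $(i,u)$ the private-car toll $(1-u^n)p/(1-\tau)$. Driving alone then costs her $(1-u^n)p$ more in tolls than sharing does. If the ledger records only this difference, the game is exactly our game with a binary population and externality $L$. Hence Theorems \ref{thm:upper}--\ref{thm:main}, \ref{thm:H} and \ref{thm:rule} apply to every ride sharing technology $(\kappa,\tau)$. In particular, the optimal price of anarchy is $1+J(L)\le2$.

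\subsection{Networks}

Now let the goods be the links of a network. Origins, destinations, available paths and private costs are all unknown to the planner.

\begin{theorem}[Networks]
\label{thm:net}
Let $L(x)=\sum_{e=1}^ml_e(x_e)$, where the $l_e$ are externality functions of which at most $q$ are non-convex, and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] Some ledger tax has price of anarchy at most $1+\sum_eJ(l_e)+\epsilon\le q+1+\epsilon$. Its price on link $e$ depends only on $x_e$ and on the common level $Z(x,b)$. The same bound holds in the long run for best-reply trajectories.
\item[(ii)] For every $m$ there are concave $l_1,\dots,l_m$ for which every continuous regulator has price of anarchy at least $m+1-\epsilon$. This holds even if each agent only chooses between $m$ parallel links and staying off the network.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $\Phi^e$ be a $\beta_e$-surrogate for $l_e$, with $\beta_e$ slightly above $J(l_e)$. If $L(y)\le z$, then $l_e(y_e)\le z$ for every $e$. Therefore $\Phi(x,z)=\sum_e\Phi^e(x_e,z)$ is a $(\sum_e\beta_e)$-surrogate for $L$. Its partial derivative in $x_e$ depends only on $x_e$ and $z$. Apply Theorems \ref{thm:upper} and \ref{thm:dyn} with $n$ large, and recall that $J(l_e)\le1$, with $J(l_e)=0$ for convex $l_e$.

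For (ii), let $0<\delta<1/m$ and $l_e(x)=\min\{x/\delta,1\}$. Let $Y$ equal each unit vector with probability $\delta$, and equal $0$ otherwise. Then $L(\E Y)=m$, $\E L(Y)=m\delta$ and $\max L(Y)=1$. Repeat the proof of Theorem \ref{thm:lower}, taking as options the $m$ unit vectors followed by the zero vector. The option $\one$ was needed there only to make $\OPT$ positive. Here the zero vector is not the cheapest option of any agent $i>0$, and $L$ is positive away from the origin, so again $\OPT>0$. The proof gives $\rho-1\ge m(1-\delta)$, and $\delta$ may be arbitrarily small.
\end{proof}

\section{Externality on Users Only (Train)}
\label{sec:train}

Suppose now that a latency $l_e(x_e)$ is suffered only by the users of link $e$, who take it into account when they choose. The total externality is $L(x)=\sum_ex_el_e(x_e)$. Theorem \ref{thm:lower} applies unchanged, since it does not depend on how a regulator produces its assignments. The upper bounds apply as well if the planner refunds the latency to each user, outside the ledger. So the optimal price of anarchy is again $1+J(L)$, although the net toll may be negative.

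For a single road, the factor $2$ needs no refunds. In the \emph{train model} of \cite{BMN}, a driver bears the latency $l(x)$ and pays the toll, while a train rider bears only $\alpha(i)$. In equilibrium each agent picks the cheaper mode, given the load and her own toll $(1-u^n)p$. The social cost is $xl(x)$ plus the private costs of the train riders.

\begin{theorem}[Train Model]
\label{thm:train}
Let $l$ be any continuous non-decreasing latency, and use the revenue rule (\ref{eq:rule}) with $h(x)=xl(x)$. All tolls are then non-negative, every binary population has an equilibrium, and every equilibrium satisfies $SC\le(2+1/n)\,\OPT$. Conversely, for every $\epsilon>0$ there is a latency for which every continuous regulator has price of anarchy at least $2-\epsilon$.
\end{theorem}

\begin{proof}
Existence is shown in Appendix \ref{app:exist}. Consider an equilibrium with price $p$ and load $x$. Put
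\[
\lambda=l(x),\qquad\tilde\alpha=(\alpha-\lambda)^+,\qquad B=\int_0^1\min\{\alpha(i),\lambda\}\,di .
\]
For almost every driver, $\alpha\ge\lambda$ and $\tilde\alpha$ is at least her toll. For almost every train rider, $\tilde\alpha$ is at most her toll. So the equilibrium is a response to $p$ of the binary population $\tilde\alpha$, in the sense of Section \ref{sec:model}. A driver's cost, excluding tolls, is $\min\{\alpha,\lambda\}$, and a train rider's cost is $\min\{\alpha,\lambda\}+\tilde\alpha$. By Lemma \ref{lem:ledger}(i), $SC=B+b$. By (\ref{eq:balanced}), $\theta b=x\lambda\le B$. Hence $SC\le(2+1/n)B$.

It remains to show that $\OPT\ge B$. In an assignment with load $y\ge x$, every agent bears at least $\min\{\alpha,\lambda\}$. In an assignment with load $y<x$, the terms $\min\{\alpha,\lambda\}$ of the train riders add up to at least $B-y\lambda$. Their terms $\tilde\alpha$ add up to at least $\theta b=x\lambda$, by Lemma \ref{lem:ledger}(ii). In both cases the social cost is at least $B$.

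For the lower bound, let $l$ be $0$ up to $1-\delta$, rise linearly to $1$ at $1-\delta+\delta^2$, and stay constant afterwards. Let $Y=1$ with probability $\delta$, and $Y=1-\delta$ otherwise. For $L(x)=xl(x)$ we get $L(\E Y)\ge1-\delta$, $\E L(Y)=\delta$ and $\max L(Y)=1$. Thus $J(L)\ge1-2\delta$, and Theorem \ref{thm:lower} applies.
\end{proof}

\appendix

\section{Taxes as Continuous Regulators}
\label{app:cont}

\begin{proof}[Proof of Lemma \ref{lem:examples}]
Break ties by the lowest index. We use one fact repeatedly. Suppose that agent $(i,u)$ faces prices $P_r(u)$, that $P_r(u)\to P(u)$ for every $u$ as $r\to\infty$, and that $c^r\to c$ in $\mathcal C$. Then the mass of agents whose choice under $(P_r,c^r)$ differs from their choice under $(P,c)$ tends to zero. To see this, note that $c$ is regular, so almost every agent has a unique best option under $(P,c)$. Every subsequence of $(c^r)$ has a further subsequence that converges almost everywhere. Along it, almost every agent eventually chooses her unique best option, and dominated convergence proves the fact. It follows that the load and the private cost converge as well.

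\paragraph{Ledger taxes.}
Let the state be the list price $p\in\RR^m_{\ge0}$, and let the assignment be the response to $p$. By the fact above and Lemma \ref{lem:ledger}(i), its load $x$ and balance $b$ are continuous in $(p,c)$. Put $\sigma(p,c)=T(x,b)$. This is continuous because $L(x)+b\ge\OPT(c)>0$, and its fixed points are the equilibria of the tax. Let $\mathcal K\subseteq\mathcal C$ be compact. Since $\OPT$ is $1$-Lipschitz in $c$, it has a positive minimum on $\mathcal K$. Also, $b\le\sum_j\int c_j$ is bounded on $\mathcal K$. So $(x,b)$ stays in a compact set on which $T$ is continuous, and $\sigma$ is bounded on $\RR^m_{\ge0}\times\mathcal K$.

\paragraph{Continuous uniform taxes.}
The same argument applies with no discounts and with $\sigma(p,c)=t(x)$, which is bounded.

\paragraph{Noisy taxes.}
Let $A(s',c)$ be the pair formed by the load and the mean contribution when all agents have the reading $s'$. It is bounded and measurable in $s'$. By the fact above, it is continuous in $c$ for each $s'$. If $\varphi$ is the density of the noise, then
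\[
\big(X(s,c),\sigma(s,c)\big)=\int\varphi(s'-s)\,A(s',c)\,ds' .
\]
If $(s_r,c^r)\to(s,c)$, the value of this integral at $(s_r,c^r)$ differs from its value at $(s,c)$ by at most
\[
\sup\|A\|\int|\varphi(s'-s_r)-\varphi(s'-s)|\,ds'+\int\varphi(s'-s)\,\|A(s',c^r)-A(s',c)\|\,ds' .
\]
The first term tends to zero because translation is continuous on integrable functions. The second tends to zero by dominated convergence. Finally, $\sigma$ is bounded.
\end{proof}

\section{Existence of Equilibria for the Revenue Rule}
\label{app:exist}

We treat Theorems \ref{thm:rule} and \ref{thm:train} together. Let $\lambda(x)=0$ in the first and $\lambda(x)=l(x)$ in the second. In both, $h$ is continuous and non-decreasing with $h(0)=0$. Let $F$ be the distribution function of $1-u^n$. It is continuous, and $F(v)>0$ exactly when $v>0$.

At a fixed price $p>0$, a load $x$ is consistent with the agents' choices if and only if
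\[
x=\int_0^1F\Big(\frac{\alpha(i)-\lambda(x)}{p}\Big)\,di .
\]
The right side lies in $[0,1]$, is continuous, and is non-increasing in both $x$ and $p$. So there is a unique solution $x(p)$, which is continuous and non-increasing in $p$. If $\alpha\le\lambda(0)$ almost everywhere, then $p=1$ and $x=0$ form an equilibrium.

Otherwise $x(p)>0$ for all $p>0$. Apply Lemma \ref{lem:ledger}(i) to the binary population $\tilde\alpha_p=(\alpha-\lambda(x(p)))^+$. The balance is
\[
b(p)=\int_0^1\tilde\alpha_p(i)\,\Big(1-F\big(\tilde\alpha_p(i)/p\big)\Big)\,di ,
\]
which is continuous in $p$. As $p\to\infty$, we have $x(p)\to0$ and $b(p)\to\int(\alpha-\lambda(0))^+>0$. So $\theta b(p)-h(x(p))$ is positive for large $p$. If it is non-positive for some $p>0$, then it has a zero, and that zero is an equilibrium by (\ref{eq:balanced}).

In the remaining case, $h(x(p))<\theta b(p)\le np$ for every $p>0$. Since $h(x(p))$ is non-negative and non-increasing in $p$, it vanishes identically. Let $x_0=\lim_{p\downarrow0}x(p)>0$. Then $h(x_0)=0$, and so $\lambda$ vanishes on $[0,x_0]$ in both models. Hence $x(p)=\int F(\alpha/p)$, and $x_0$ is the mass of agents with $\alpha>0$. Let exactly these agents drive, at the price $p=0$. Everyone is best responding, and $R=h(x_0)=0$, so (\ref{eq:rule}) holds. \qed

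\end{document}
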